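# COUNTING THE BREAKPOINTS OF OPTIMAL LOT SIZES FOR FINITE PRODUCTION RATE ASSEMBLY SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the lot sizing relaxation of a finite production rate assembly system with $n$ facilities, with fixed setup costs and with holding cost coefficients that vary linearly in one parameter. We show that in the worst case the ranking of the optimal lot sizes changes $n^{(1/2+o(1))\log n/\log\log n}$ times. The number of changes is polynomial for series systems, for systems with a bounded number of production rates on each route, and when only the demand rate varies.

---

Atkins, Queyranne and Sun [1] (1992) obtained 98% effective policies for finite production rate assembly systems by rounding the solution of a relaxation $(RP)$. Roundy and Sun [9] (1994) solved $(RP)$ in $O(n^3\log n)$ time by passing to a network whose nodes are the routes of the system. Both papers treat fixed data. The solution is given by a simple formula once the facilities are ranked by lot size, so it is natural to ask how often this ranking changes as the costs drift. In this article we determine the worst case, including the constant in the exponent. We begin by stating the results and rewriting $(RP)$ as a family of set problems. Next we construct systems with many changes and prove a matching upper bound. We then treat three polynomial cases, and close with an example of the construction.

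The facilities $N=\{1,\dots,n\}$ form a tree directed toward facility 1, and $s(i)$ is the successor of $i$. The *route* $\langle i,j\rangle$ is the set of facilities on the directed path from $i$ to $j$, where $i=j$ is allowed. After division by the demand rate $\pi_0$, the relaxation is

$$
(RP):\qquad \min_{Q>0}\ \sum_{i\in N}\frac{K_i}{Q_i}+\sum_{\langle i,j\rangle}H_{ij}\max_{l\in\langle i,j\rangle}Q_l .
$$

We assume that $K_i>0$, that $H_{ij}\ge0$, and that every facility lies on a route with $H_{ij}>0$. The optimum then exists and is unique. In the production model, with echelon holding costs $h_i$ and production rates $\pi_j$ that are nonincreasing along routes,

$$
H_{ij}=h_iu_j,\qquad u_j=\frac12\Big(\frac1{\pi_{s(j)}}-\frac1{\pi_j}\Big),\qquad \pi_{s(1)}=\pi_0. \tag{1}
$$

Let the $K_i$ be fixed and let each $H_{ij}$ be an affine function of $t\in[0,1]$, with the assumptions holding for all $t$. The *ranking* at $t$ is the order of the facilities by optimal lot size, ties included. A *breakpoint* is a $t\in(0,1)$ that has no neighborhood on which the ranking is constant. Let $B(n)$ be the largest number of breakpoints of a system with at most $n$ facilities. Logarithms are to base 2.

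**Theorem 1 (Worst Case).**
$$B(n)=n^{(1/2+o(1))\log n/\log\log n}.$$
*The upper bound does not require (1). The lower bound holds for systems of the form (1) with fixed finite production rates and positive affine $h_i(t)$, even if we count only the changes of slope of $1/Q_1(t)^2$.*

**Theorem 2 (Polynomial Cases).** *There are only $n^{O(1)}$ breakpoints in each of the following cases.*

- *(a) The system is a series system.*
- *(b) The coefficients have the form (1), and every route contains at most $k$ facilities with $u_j\not\equiv0$. Here $k$ is fixed, and the exponent depends on it.*
- *(c) Only the coefficients $H_{i1}$ depend on $t$.*

Case (b) covers fixed rates that take at most $k$ values on each route, and in particular infinite rates. Case (c) covers a varying demand rate, since $1/\pi_0$ enters (1) only through $u_1$. Superpolynomial growth therefore needs both branching and many different production rates. These results concern the relaxation. We claim no lower bound for the rounded policies.

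We know of no earlier study of $B(n)$. Van Hoesel and Wagelmans [12] (1993) analyzed sensitivity for single-level dynamic lot sizing. The closest work is that of Eppstein [5] (2018), who gave polynomial bounds for closure problems with one parameter on trees and on orders of bounded treewidth. Our problem is a closure problem on the network of [9], which has unbounded treewidth, and it has two parameters, namely $t$ and a lot size threshold. The classical superpolynomial count is the larger $n^{\Theta(\log n)}$ of Gusfield [8] (1980) and Carstensen [4] (1983) for parametric shortest paths.

We work with slightly more general objects. An *instance* consists of a forest $N$ directed toward its roots, numbers $K_i>0$, and an affine weight $w_P(t)$ for each route $P$. The weight must be nonnegative when $P$ has two or more nodes. For $\theta=(t,\lambda)$ in the strip $(0,1)\times\mathbb R$, put

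$$
W(X)=\sum_{P\subseteq X}w_P(t),\qquad F(X)=W(X)-\lambda K(X),\qquad K(X)=\sum_{i\in X}K_i .
$$

The function $F$ is supermodular, and it is additive over the connected components of $X$. Hence it has a largest maximizer $X[I,U]$ subject to $I\subseteq X\subseteq U$, and this set grows with $I$ and with $U$ (Topkis [11]). We call $X(\theta)=X[\emptyset,N]$ the *solution*. The constrained problem is itself an instance on $U\setminus I$: delete the nodes outside $U$ and their routes, bypass the nodes of $I$, and add the weight of each remaining route $P$ to $P\setminus I$.

For $C\ne\emptyset$ define the concave piecewise linear function

$$
\varphi_C(t)=\min_{C'\subsetneq C}\frac{W(C)-W(C')}{K(C\setminus C')}.
$$

Then $C=X[\emptyset,C]$ exactly when $\lambda\le\varphi_C(t)$, and in that case we call $C$ *stable*. The solution contains every stable set, and it is stable unless it is empty. Therefore

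$$
X(\theta)=\{i:x_i(t)\ge\lambda\},\qquad\text{where } x_i(t)=\max_{C\ni i}\varphi_C(t).
$$

The *levels* $x_i$ are continuous and piecewise linear.

The set $X^-(\theta)=\{i:x_i(t)>\lambda\}$ equals $X(t,\lambda+\varepsilon)$ for small $\varepsilon>0$, so it also maximizes $F$ at $\theta$. It is the smallest maximizer, since a maximizer properly contained in it would be strictly better at $\lambda+\varepsilon$.

The first lemma is a standard threshold property; compare Fujishige [7].

**Lemma 1 (Levels and Lot Sizes).** *If $w_{\langle i,j\rangle}=H_{ij}$, then $Q_i=x_i^{-1/2}$ solves $(RP)$. The levels are affine on every interval on which the ranking is constant.*

**Proof.** We have $x_i\ge\varphi_N>0$. The cost of any $Q>0$ equals
$$
\int_0^\infty\big[W(N)-W(X_q)+q^{-2}K(X_q)\big]\,dq,\qquad X_q=\{i:Q_i\le q\}.
$$
The stated $Q$ minimizes the integrand for every $q$. At $\lambda=x_i(t)$ the sets $X$ and $X^-$ are determined by the ranking, and $F(X)=F(X^-)$ gives $x_i=(W(X)-W(X^-))/K(X\setminus X^-)$. ∎

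We now prove the lower bound. The plan is to build systems whose lot sizes reveal the binary digits of $t$. Systems that reveal the first $M$ digits are made to supply a chain of facilities with slightly different production rates. The chain then sees $t$ with those digits subtracted, so it acts in the same way on $2^M$ intervals. Subtracting known digits is familiar from bit extraction in neural networks (Bartlett, Maiorov and Meir [2]).

Fix an integer $M^*$. The *test points* are the $2^{M^*}$ odd multiples of $2^{-M^*-1}$ in $(0,1)$, and $\delta_l(t)$ is the $l$-th binary digit of $t$. For a system $G$ with $H_{ij}=h_i(t)u_j$, put
$$
\Delta_G(t,\lambda)=F(N)-\max_{X\not\ni1}F(X).
$$
As a function of $\lambda$, this has slope at most $-K_1$, so it has a unique zero $\gamma_G(t)$. We call $G$ a *gadget* if all its $u_j$ are positive constants and the following hold on $[0,1]$.

1. $u_1=K_1=1$ and $\sum_ih_i(t)=1$.
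2. $2(1+u_i)h_i(t)>3K_i$ for every facility $i$.
3. $|\gamma_G(t)-1|<2^{-M^*-3}$.

Suppose that $\lambda\le3/2$ and $1\in X\ne N$. Some $i\notin X$ has $\langle s(i),1\rangle\subseteq X$, and adding it gains at least $(1+u_i)h_i-\lambda K_i>0$. So an optimal set that contains the root of a gadget contains the whole gadget. This remains true when the gadget supplies further facilities. In particular $\gamma_G=x_1$.

A *code of length $M$* is a list of gadgets $G_0,\dots,G_M$ such that, for every test point $t$ and $1\le l\le M$,
$$
\gamma_{G_l}(t)>\gamma_{G_0}(t)\ \text{ if }\delta_l(t)=1,\qquad \gamma_{G_l}(t)<\gamma_{G_0}(t)\ \text{ if }\delta_l(t)=0.
$$
Its *size* is its total number of facilities. One facility with $h=u=K=1$ is a code of length 0.

**Lemma 2 (Extending a Code).** *If there is a code of length $M$ and size $S$, and $M+p\le M^*$, then there is a code of length $M+p$ and size at most $S+(p+1)(S+2^{p+1}+1)$.*

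**Proof.** Let $q=2^{p+1}$, and let $\kappa_0<\dots<\kappa_q$ be equally spaced from $2-2^{-M}$ to $2$. Given $\omega\in[\frac12,\frac32]^{q+1}$, $0<\eta\le\frac15$ and $\varepsilon>0$, build a system $G(\omega)$ as follows.

1. Form a chain $c_0\to c_1\to\dots\to c_q$ with $u_{c_j}=\eta\omega_j$ and $K_{c_j}=\eta\omega_j\kappa_j$. Let $h_{c_0}=2-t$, and let $h_{c_j}=5\eta$ for $j\ge1$.
2. For $l=1,\dots,M$, take a copy of $G_l$, multiply its holding and setup costs by $2^{-l}$, and make $c_0$ the successor of its root. Call the resulting system $E$, and let $F_E$ be its set function.
3. Multiply the holding and setup costs of $E$ by $\varepsilon$, and make the root of a copy of $G_0$ the successor of $c_q$. Lower the holding cost of that root so that the holding costs again sum to 1.

The total weight of the routes that end at the root has not changed. Hence
$$
\Delta_{G(\omega)}=\Delta_{G_0}-\varepsilon L_\omega,\qquad L_\omega=\max_{X\subseteq E}F_E(X)-F_E(E). \tag{2}
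$$
For $\lambda\in[\frac12,\frac32]$, the function $L_\omega$ is bounded uniformly in $t,\omega,\eta$. So $\gamma_{G(\omega)}=\gamma_{G_0}+O(\varepsilon)$ uniformly. Condition 2 holds on the chain, is unaffected by the scalings, and persists at the root for small $\varepsilon$. We can therefore fix $\varepsilon$ so that, for all $\omega$ and $\eta$:

- $G(\omega)$ is a gadget;
- at each test point, $\gamma_{G(\omega)}$ lies on the same side of each $\gamma_{G_l}$, $1\le l\le M$, as $\gamma_{G_0}$ does, and at least half as far from it.

Let $t$ be a test point and let $\lambda=\gamma_{G(\mathbf 1)}(t)$, where $\mathbf 1=(1,\dots,1)$. The terms of $F_E$ that involve the chain are $O(\eta)$. So for small $\eta$, a maximizer of $F_E$ contains the whole copy of $G_l$ if $\delta_l(t)=1$, and omits its root if $\delta_l(t)=0$. If $c_0$ is chosen, the holding cost that reaches it, including its own, is
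$$
\sigma=2-t+\sum_{l\le M}2^{-l}\delta_l(t)\in(\kappa_0,\kappa_q).
$$
Up to $O(\eta^2)$, a chosen node $c_j$ contributes $\eta\omega_j(\sigma-\lambda\kappa_j)$ if $c_0,\dots,c_j$ are all chosen, and $-\eta\omega_j\lambda\kappa_j$ otherwise. Since the $\kappa_j$ increase,
$$
L_\omega=L^0+\eta\sum_j\omega_j\big[(\sigma-\lambda\kappa_j)^+-(\bar\sigma-\lambda\kappa_j)\big]+O(\eta^2). \tag{3}
$$
Here $\bar\sigma=2-t+\sum_{l\le M}2^{-l}$, and $L^0$ does not depend on $\omega$.

The interval $(\kappa_{2a},\kappa_{2a+2})$ that contains $\sigma$ determines the digits $\delta_{M+1}(t),\dots,\delta_{M+p}(t)$. The point $\sigma$ is at least $2^{-M^*-1}$ from the ends of this interval. By condition 3, the interval also contains $\sigma/\lambda$.

For $l=1,\dots,p$, let $\psi_l$ be the continuous function that is linear between consecutive $\kappa_j$ and has the following values. It vanishes outside $(\kappa_0,\kappa_q)$ and at every $\kappa_{2a}$. At $\kappa_{2a+1}$ it equals $-1$ if digit $M+l$ is 1 on that interval, and $+1$ otherwise.

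Write $\psi_l(v)=\sum_j\alpha_{lj}(v-\kappa_j)^+$. Since $\psi_l$ vanishes for large $v$, we have $\sum_j\alpha_{lj}=\sum_j\alpha_{lj}\kappa_j=0$. Put $\omega^l_j=1+\zeta\alpha_{lj}$, with $\zeta>0$ small enough that these numbers lie in $[\frac12,\frac32]$. Since $\Delta_{G(\mathbf 1)}(t,\lambda)=0$, equations (2) and (3) give
$$
\Delta_{G(\omega^l)}(t,\lambda)=-\varepsilon\eta\zeta\lambda\,\psi_l(\sigma/\lambda)+O(\eta^2).
$$
The factor $\psi_l(\sigma/\lambda)$ is bounded away from zero uniformly in $\eta$. So for small $\eta$, at every test point, the right side is positive if $\delta_{M+l}(t)=1$ and negative otherwise. Thus
$$
G(\mathbf 1),\ G_1,\dots,G_M,\ G(\omega^1),\dots,G(\omega^p)
$$
is a code. Each of its $p+1$ new gadgets has $S+q+1$ facilities. ∎

**Proof of the lower bound in Theorem 1.** Put $\rho=4\log n+5$, $L=\lfloor\log n/\log\rho\rfloor$ and $p_a=\lfloor a\log\rho\rfloor$. Let
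$$
M^*=\sum_{a=0}^{L-1}p_a=\Big(\frac12-o(1)\Big)\frac{\log^2n}{\log\log n}.
$$
Apply Lemma 2 with $p=p_0,\dots,p_{L-1}$ in turn. If the size before step $a$ is at most $\rho^a$, then the size after it is at most $(4p_a+5)\rho^a\le\rho^{a+1}$. We obtain a code of length $M^*$ and size at most $n$.

The function $\gamma_{G_{M^*}}-\gamma_{G_0}$ alternates in sign on the test points, so it changes slope at least $2^{M^*}-2$ times. In one of these two gadgets, $x_1=1/Q_1^2$ therefore changes slope at least $2^{M^*-1}-1$ times. By Lemma 1, each such change is a breakpoint.

Finally, multiply all $u_j$ by a constant so that their sum is less than $1/(2\pi_0)$. This only rescales the levels, and (1) then defines finite production rates that exceed $\pi_0$ and decrease along routes. ∎

We turn to the upper bound. Each step of the construction multiplied the size $m$ by about $\log m$, and the number of breakpoints by about $m$. We show that no system does substantially better. Like Fernández-Baca and Slutzki [6] and Eppstein [5], we cut the forest at a few nodes. Routes cross these nodes, so the pieces are not independent, and the next lemma takes the place of independence.

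**Lemma 3 (Localization).** *Let $C$ be a union of components of $X[I,U]$, and let $I\cap C\subseteq I'\subseteq C\subseteq U'\subseteq U$. Then $C$ is a union of components of $X[I',U']$.*

**Proof.** Additivity over components gives $C=X[I\cap C,C]$. By monotonicity,
$$C\subseteq X[I',U']\subseteq X[I\cup I',U]=X[I,U].\qquad∎$$

We use the following notions.

1. **Root sets.** The *root set* $A(\theta)$ is the union of the components of $X(\theta)$ that contain a root. The *root curve* $y_v(t)$ is the smallest level on the route from $v$ to its root. Thus $v\in A(\theta)$ exactly when $\lambda\le y_v(t)$. We write $N_v$ for the set consisting of $v$ and all nodes upstream of it.

2. **Vertices and cells.** A *vertex* of a finite family of continuous piecewise linear curves is a point of the strip where one curve bends, or where two curves meet without coinciding nearby. Every vertex is witnessed by at most two curves. Let $V(m)$ be $m$ plus the largest number of vertices of the root curves of an instance with at most $m$ nodes.

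   Draw vertical segments from each vertex up and down to the next curve. This standard decomposition [10] partitions the strip into *cells*, which are points, open segments and open trapezoids, possibly unbounded. Each cell lies entirely above, on, or below each curve. The number of cells is linear in the number of curves plus the number of vertices.

3. **Blocks.** A forest with at most $m$ nodes has a set $Z$ of at most $r$ nodes whose removal leaves components, called *blocks*, of at most $m/r$ nodes. To find it, repeatedly cut off a minimal subtree with more than $m/r$ nodes and put its root in $Z$. Any disjoint subsets of blocks can be packed into at most $2r$ groups of at most $m/r$ nodes.

4. **Small instances.** An instance with at most $m/r$ nodes is *small*. Two small instances side by side form one instance. Hence the root curves of $q$ small instances have $O(q^2V(2m/r))$ vertices and cells.

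5. **Splitting.** Suppose that $U\cap Z\subseteq I$, and that $s(i)\in I$ whenever $i\in I$ and $s(i)\in U$. Then a route inside $U$ meets at most one tree of $U\setminus I$, and each such tree lies in a block. So the problem defining $X[I,U]$ splits into at most $2r$ small instances. Their root sets determine the components of $X[I,U]$ that meet $I$ or contain a root.

Until the end of the proof of Theorem 1, we take $m$ large and $r=\lfloor\log m/(\log\log m)^2\rfloor$. Then $(r+1)^r=m^{o(1)}$.

Consider a finite sequence of points taken from left to right on the graph of a concave function. For a function $f$ of $\theta$, let $\operatorname{ch}(f)$ be the number of steps of the sequence at which $f$ changes. An affine function of $\theta$ is convex or concave along the graph, so membership in a half-plane changes at most twice.

We also use a weak form of the Davenport–Schinzel bound [10]: a word on $q$ symbols, with no two equal adjacent letters and no subsequence $ababab$ with $a\ne b$, has length $O(q\log q)$. The hierarchy in the next proof is a form of kinetic tournament [3].

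**Lemma 4 (Changes along a Concave Curve).** *For every instance with at most $m$ nodes there is a list $\mathcal Q$ of at most $m^{1+o(1)}$ small instances such that, for every sequence as above,*
$$
\operatorname{ch}(X)\le m^{o(1)}\Lambda,\qquad\text{where }\ \Lambda=m+\sum_{S\in\mathcal Q}\operatorname{ch}(A_S)
$$
*and $A_S$ is the root set of $S$.*

**Proof.** *Step 1: the list.* For $v\notin Z$, let $D_v$ be the root set of the small instance on the part of $N_v$ that lies in the block of $v$. Put these instances in $\mathcal Q$.

Call a nonempty $Y\subseteq Z$ *admissible* if it lies in one tree and the smallest connected set $I_1$ containing it meets $Z$ only in $Y$. For such a $Y$, let $j_1$ be the most downstream node of $I_1$. Let $j_2,\dots,j_\ell$ be the nodes that follow it, stopping at a root or just before a node of $Z$. For $1\le c\le\ell$ put
$$
I_c=I_1\cup\{j_1,\dots,j_c\},\qquad U_c=N_{j_c}\setminus(Z\setminus Y).
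$$
Let $C_c$ be the component of $X[I_c,U_c]$ that contains $Y$. Then $C_1\subseteq\dots\subseteq C_\ell$. By splitting, each $C_c$ is determined by the root sets of at most $2r$ small instances. Add these to $\mathcal Q$ for all $Y$ and $c$. Then $|\mathcal Q|\le m+2r2^rm$.

Let $C^Y$ be the component of $X[I_1,U_\ell]$ that contains $Y$. By Lemma 3, a component of $X$ that avoids $Z$ is some $D_v$, and a component that meets $Z$ in $Y$ is $C^Y$. Every $D_v$ lies in $X$. Hence
$$
X=\bigcup_{v\notin Z}D_v\ \cup\ \bigcup_{Y\in\mathcal Y}C^Y \tag{4}
$$
for one of at most $(r+1)^r$ families $\mathcal Y$ of disjoint admissible sets.

While all $D_v$ and $C^Y$ stay constant, $X$ is determined by pairwise comparisons among at most $(r+1)^r$ fixed sets. It therefore changes at most $2(r+1)^{2r}=m^{o(1)}$ times. So it suffices to prove $\operatorname{ch}(C^Y)\le m^{o(1)}\Lambda$ for a fixed $Y$.

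*Step 2: a local rule.* For an interval of indices $J=[a,b]$, let $j_{\tau_J}$ be the most downstream node of the component of $X[I_a,U_b]$ that contains $Y$. Then $\tau_J\in J$. By Lemma 3, this component is $C_{\tau_J}$, and $\tau_{J'}=\tau_J$ for every subinterval $J'$ of $J$ that contains $\tau_J$. In particular $C^Y=C_{\tau_{[1,\ell]}}$. We claim that
$$
\tau_J\ \text{ is the largest } c\in J \text{ that maximizes } F(C_c\cup E_J),\qquad E_J=\bigcup_{v\in C_b\setminus C_a}D_v. \tag{5}
$$

Let $E$ be the union of the $D_v$ over all $v\in U_b\setminus Z$. As in (4), we have $X[I_a,U_b]=C_{\tau_J}\cup E$. Each set $C_c\cup E$ with $c\in J$ is feasible for this problem. For $c>\tau_J$ it is not contained in the largest maximizer, so it is strictly worse. This proves (5) with $E$ in place of $E_J$.

Each nonempty $D_v$ is connected and contains $v$. By monotonicity, it lies in $C_a$ if $v\in C_a$, and in $C_b$ if $v\in C_b$. If $v\in U_b\setminus C_b$, it lies in a different component of $X[I_b,U_b]$. So $F(C_c\cup E)-F(C_c\cup E_J)$ does not depend on $c\in J$, and (5) follows.

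*Step 3: the count.* Let $\beta=\lceil2^{\sqrt{\log m}}\rceil$. Divide $[1,\ell]$ recursively into at most $\beta$ nearly equal intervals, down to single indices. The depth of this hierarchy is at most $\lceil\sqrt{\log m}\rceil$.

Let $e_J$ be the number of steps at which $E_J$ or some $C_c$ with $c\in J$ changes. At any one depth the intervals are disjoint, and so are their sets $C_b\setminus C_a$. Hence, among the intervals whose $C_c$ do not change at a given step, a change of $D_v$ affects at most one. Therefore, at each depth,
$$
\sum_J(1+e_J)\le m+\sum_c\operatorname{ch}(C_c)+\sum_v\operatorname{ch}(D_v)\le\Lambda. \tag{6}
$$

Let $g_J$ be the sum of $\operatorname{ch}(\tau_{J'})$ over the children $J'$ of $J$. Cut the sequence greedily into at most $1+e_J+g_J/\beta$ stretches, so that within a stretch the sets in (5) are constant and the $\tau_{J'}$ change at most $\beta$ times in all.

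Within a stretch, introduce one symbol for each child $J'$ and each maximal run on which $\tau_{J'}$ has a constant value $c$. There are at most $2\beta$ symbols. Each is available on an interval and carries a fixed affine function $F(C_c\cup E_J)$. Since $\tau_J$ is one of the $\tau_{J'}$, rule (5) shows that it is given by the available symbol of highest value, with ties going to the larger $c$.

The preference between two symbols changes at most twice while both are available, and at most once at each end of that period. So the word of winners contains no $ababab$, and $\tau_J$ changes $O(\beta\log\beta)$ times in the stretch. Thus
$$
\operatorname{ch}(\tau_J)\le O(\log\beta)\,\big[\beta(1+e_J)+g_J\big].
$$
For a single index, $\tau_J$ is constant. Summing depth by depth and using (6), we get
$$
\operatorname{ch}(\tau_{[1,\ell]})\le\beta\,(\log m)^{O(\sqrt{\log m})}\Lambda=m^{o(1)}\Lambda .
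$$
Finally, $\operatorname{ch}(C^Y)\le\operatorname{ch}(\tau_{[1,\ell]})+\sum_c\operatorname{ch}(C_c)\le m^{o(1)}\Lambda$. ∎

**Lemma 5 (Recurrence).** $V(m)\le m^{1+o(1)}\,V(2m/r)$.

**Proof.** Write $V'=V(2m/r)$. For $Y\subseteq Z$, let $I_Y$ be the union of the routes from the nodes of $Y$ to their roots. Consider only those $Y$ with $I_Y\cap Z=Y$, including $Y=\emptyset$. Let $A^Y$ be the union of the components of $X[I_Y,(N\setminus Z)\cup Y]$ that contain a root.

By Lemma 3, $A(\theta)=A^Y(\theta)$ whenever $A(\theta)\cap Z=Y$. By splitting, all the $A^Y$ are determined by the root sets of a list $\mathcal P$ of at most $2r2^r=m^{o(1)}$ small instances.

First consider a vertex of the root curves that lies on no $y_z$ with $z\in Z$. Near it, $A\cap Z$ is a constant set $Y$, so $A=A^Y$. The point is then also a vertex of the root curves of $\mathcal P$. There are at most $m^{o(1)}V'$ such vertices.

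Now let $\theta$ be a vertex on some $y_z$ with $z\in Z$. Put $C=A(\theta)$ and $Y=C\cap Z$. The set $C$ is stable at $\theta$. It is not stable directly above $\theta$, because there $z\notin A$. So $\theta$ belongs to
$$
\Gamma_{Y,C}=\{(t,\lambda):\ \lambda=\varphi_C(t),\ A^Y(t,\lambda)=C\}.
$$
Call the connected components of all the sets $\Gamma_{Y,C}$ *arcs*. Each arc is part of a concave graph. We claim:

> $(*)$ For any small instance $S$, the arcs can be cut into at most $m^{o(1)}V'$ intervals in total, on each of which $A_S$ is constant.

Indeed, the root curves of $\mathcal P$ and $S$ have at most $m^{o(1)}V'$ cells. On a cell, $A_S$ is constant and each $A^Y$ is a fixed set $C$. The cell is an intersection of $O(1)$ half-planes, so the graph of $\varphi_C$ meets it in $O(1)$ intervals. Summing over the cells and over $Y$ proves $(*)$. In particular, there are at most $m^{o(1)}V'$ arcs.

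Next, no three vertices have the same pair $(X,X^-)$. The points with given largest and smallest maximizers form a convex set. At a vertex we have $X\ne X^-$, so this set is a segment of the nonvertical line $F(X)=F(X^-)$. The pair determines which root curves pass through a point, so no interior point of the segment is a vertex.

List the vertices on an arc from left to right. By the last paragraph, their number is at most $2(1+\operatorname{ch}(X)+\operatorname{ch}(X^-))$. Apply Lemma 4 to each arc, sum over the arcs, and use $(*)$ for each $S\in\mathcal Q$. This gives
$$
\sum_{\text{arcs}}\operatorname{ch}(X)\le m^{o(1)}\,(m+|\mathcal Q|)\,V'\le m^{1+o(1)}V'.
$$
The same bound holds for $X^-$. For one small $\varepsilon>0$, we have $X^-(t,\lambda)=X(t,\lambda+\varepsilon)$ at all vertices. The right side is the solution of the instance in which each $w_{\{i\}}$ is lowered by $\varepsilon K_i$. Lemma 4 applies to that instance, and $(*)$ holds for arbitrary small instances. ∎

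**Proof of the upper bound in Theorem 1.** Put $g(\mu)=\log V(2^\mu)$. Lemma 5 gives
$$
g(\mu)\le(1+o(1))\mu+g\big(\mu-(1-o(1))\log\mu\big).
$$
Over such a step, the function $c\mu^2/\log\mu$ decreases by $(2c-o(1))\mu$. By induction, $g(\mu)\le c\mu^2/\log\mu+O(1)$ for every $c>1/2$.

By Lemma 3, a component of $X$ with most downstream node $j$ is the root set of the instance on $N_j$. All these root sets lie in $X$. So each level $x_i$ is a maximum of root curves of the $n$ instances $N_j$. Together these curves have at most $n^2V(2n)$ vertices. Their order, and hence the ranking, is locally constant at every $t$ that is not the abscissa of a vertex. Therefore
$$
B(n)\le n^2V(2n)\le n^{(1/2+o(1))\log n/\log\log n}.\qquad∎
$$

The factor $m$ in Lemma 5 comes from the many nodes at which a component can end. In the polynomial cases a bounded number of smaller instances is enough.

**Proof of Theorem 2.** Call a node an *end* if it is the last node of a route that has two or more nodes and a weight that is not identically zero. For (a), consider the class of instances whose trees are paths. For (b), consider the class with at most $k$ ends on each route. Both classes are closed under disjoint union and under deleting or bypassing nodes. For the second class, note that distinct new ends on a route arise from distinct old ends on one route.

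Let $T(m)$ be the largest number of different solutions $X(\theta)$ of an instance in the class with at most $m$ nodes. The optimal value is the maximum of at most $T(m)$ affine functions of $\theta$, whose planar subdivision has at most $2T(m)$ vertices. The curves $x_i$ run along the edges of this subdivision. So they have at most $2T(m)$ vertices, and there are at most $2T(m)$ breakpoints.

Take $r=8$ and use (4). The set $\bigcup_vD_v=X[\emptyset,N\setminus Z]$ is given by the solutions of at most 16 small instances. It remains to describe $C^Y$.

In case (a), $C^Y$ lies within $I_1$ and the at most two blocks next to $I_1$. By Lemma 3, it is determined by the solution of one instance with at most $m/4$ nodes.

In case (b), let $c$ be the largest index such that $j_c$ is an end and lies in $C^Y$, or let $c=1$ if there is none. There are at most $k+1$ possible values of $c$. Force $I_c$ into the solution and, if $c<\ell$, give weight zero to all routes containing both $j_1$ and $j_{c+1}$. This preserves the value of $X[I_1,U_\ell]$ and raises no other value, so the largest maximizer is unchanged. Now every route in $U_\ell$ of nonzero weight that reaches $Z$ stays in $I_c$ from there on. The problem therefore splits by blocks into at most 16 small instances.

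In both cases, the solutions of $O(1)$ instances in the class, each with at most $m/4$ nodes, leave only $O(1)$ candidates for $X$. Any two of these instances together have at most $m/2$ nodes. So their level curves have $O(T(m/2)+m)$ cells in all, and on each cell all their solutions are constant. Hence $T(m)=O(T(m/2)+m)$, and $T$ is polynomially bounded.

In case (c), the set $X^\circ=X[\emptyset,N\setminus\{1\}]$ depends only on $\lambda$ and takes at most $n$ values. By Lemma 3, $X=A\cup X^\circ$. Fix a value of $X^\circ$ and bypass its nodes. Wherever this value occurs, the solution $A\setminus X^\circ$ of the new instance is closed under taking successors.

Now move the weight of every route to its extension to the root. This preserves the value of sets closed under successors and raises no other value, so the solution is unchanged. The resulting instance has at most one end. By the bound for $k=1$, it has polynomially many solutions. Summing over the values of $X^\circ$ completes the proof. ∎

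**Example.** We illustrate Lemma 2 with $M=p=1$ and $M^*=2$. The chain has five facilities, and
$$
\kappa=\Big(\tfrac32,\tfrac{13}8,\tfrac74,\tfrac{15}8,2\Big),\qquad \alpha_1=(-8,16,0,-16,8).
$$
With $\zeta=1/32$ we get $\omega^1=(\frac34,\frac32,1,\frac12,\frac54)$. The table shows what the chain sees at the four test points.

| $t$ | $\delta_1(t)$ | $\sigma$ | $\psi_1(\sigma)$ | sign of $\gamma_{G(\omega^1)}-\gamma_{G(\mathbf 1)}$ | $\delta_2(t)$ |
|---|---|---|---|---|---|
| $1/8$ | 0 | $15/8$ | $+1$ | $-$ | 0 |
| $3/8$ | 0 | $13/8$ | $-1$ | $+$ | 1 |
| $5/8$ | 1 | $15/8$ | $+1$ | $-$ | 0 |
| $7/8$ | 1 | $13/8$ | $-1$ | $+$ | 1 |

In the last two rows, the copy of $G_1$ has smaller lots than the final product and adds its holding cost $1/2$ to $\sigma$. This returns $\sigma$ to its earlier values, so the same five facilities produce the second digit on both halves of $[0,1]$.

## References

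[1] D. Atkins, M. Queyranne and D. Sun. Lot sizing policies for finite production rate assembly systems. *Operations Research* 40 (1992), 126–141.

[2] P. L. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10 (1998), 2159–2173.

[3] J. Basch, L. J. Guibas and J. Hershberger. Data structures for mobile data. *Journal of Algorithms* 31 (1999), 1–28.

[4] P. J. Carstensen. *The Complexity of Some Problems in Parametric Linear and Combinatorial Programming.* Ph.D. thesis, University of Michigan, 1983.

[5] D. Eppstein. The parametric closure problem. *ACM Transactions on Algorithms* 14 (2018). arXiv:1504.04073.

[6] D. Fernández-Baca and G. Slutzki. Parametric problems on graphs of bounded tree-width. *Journal of Algorithms* 16 (1994), 408–430.

[7] S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Mathematics of Operations Research* 5 (1980), 186–196.

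[8] D. Gusfield. *Sensitivity Analysis for Combinatorial Optimization.* Ph.D. thesis, University of California, Berkeley, 1980.

[9] R. O. Roundy and D. Sun. An improved algorithm for finding optimal lot sizing policies for finite production rate assembly systems. *Operations Research* 42 (1994), 562–565.

[10] M. Sharir and P. K. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications.* Cambridge University Press, 1995.

[11] D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research* 26 (1978), 305–321.

[12] S. van Hoesel and A. Wagelmans. Sensitivity analysis of the economic lot-sizing problem. *Discrete Applied Mathematics* 45 (1993), 291–312.
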